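# A SHORT PROOF OF THE ACQUISITION REGIMES UNDER A SHARED BOUNDED BIAS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cheap measurements that share a bounded bias may deserve none of a sampling budget, a bounded amount of it, or nearly all of it. A recent theorem identifies these three regimes for Gaussian observations and exact minimax risk, and finds the second-order risk in the middle regime. Its proof treats regular, singular and sublinear limits of optimal designs separately. We replace this analysis with one inequality, valid for every design and budget: the reciprocal minimax risk exceeds the Schur complement of the information matrix by an amount between zero and an explicit constant. The resulting proof is self-contained, gives the whole theorem, and adds finite-budget spending bounds. With one further inequality, the method also recovers the critical expansion and the transition window.

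## 1 INTRODUCTION

An evaluator estimating a mean score can often buy human labels, model predictions, or both on the same item. Predictions cost less, but their common calibration error does not average out. Prediction-powered inference corrects this error with labels (Angelopoulos et al., 2023). If the error has a known bound, shrinking the correction lowers the worst-case risk (van Eeden & Zidek, 2004; Armstrong et al., 2025), and this affects what should be bought.

Anonymous (2027), cited below as [MA], solves the resulting allocation problem. Its main result, Theorem 3, shows that two information rates decide whether optimal auxiliary spending can be zero, stays bounded, or takes almost the entire budget. The proof there is the only one we know. It first derives an exact risk formula from a minimax theorem and information-theoretic inequalities. Ten further lemmas and propositions then control the optimal designs, largely along subsequences.

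We work with the reciprocal of the risk. On that scale, knowing that the bias lies in $[-h,h]$ adds at most $\pi^2/h^2$ to one entry of the information matrix. Up to a bounded error, the objective is then linear in auxiliary expenditure, and the sign of its slope separates bounded spending from auxiliary dominance.

The paper contributes the following.

- **A uniform comparison.** Proposition 3 bounds the reciprocal risk from both sides for all designs, including singular ones.
- **A short proof of the regimes.** Theorem 4 contains every assertion of [MA, Theorem 3], with explicit constants added. We assume no result of [MA]. The tools are Gaussian conditioning, integration by parts, the Cauchy–Schwarz and Jensen inequalities, and a vertex of a linear program.
- **Critical and dominant expansions.** Theorem 7 yields [MA, Theorems 5 and 6] together. It also gives the second-order risk under auxiliary dominance, where trusted expenditure tends to zero.

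## 2 GAUSSIAN MODEL AND MINIMAX RISK

### 2.1 Experiments and information

The parameter is $\beta=(\theta,\delta)^\top\in\mathbb R\times[-h,h]$, where $0<h<\infty$ is known. An observation $Z\sim N(F\beta,\Sigma)$, with $F$ and $\Sigma\succ0$ known, has information

$$M=F^\top\Sigma^{-1}F=\begin{bmatrix}a&b\\ b&c\end{bmatrix}\succeq0. \tag{1}$$

The statistic $F^\top\Sigma^{-1}Z\sim N(M\beta,M)$ is sufficient. By Rao–Blackwell, the minimax squared-error risk for $\theta$ over all measurable estimators depends only on $M$. We denote it by $\mathcal R(M)$.

Information adds over independent observations. An estimator may ignore an extra observation $N((M'-M)^{1/2}\beta,I)$, so

$$M\preceq M'\quad\Longrightarrow\quad \mathcal R(M')\le\mathcal R(M). \tag{2}$$

### 2.2 Risk of a fixed design

For $r\ge0$ and $X\sim N(\sqrt r\,\delta,1)$, put

$$\mathfrak m_h(r)=\inf_d\sup_{|\delta|\le h}\mathbb E_\delta\{d(X)-\delta\}^2,\qquad \gamma=\frac{\pi^2}{h^2}. \tag{3}$$

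**Lemma 1 (Bounded normal mean).** *The function $\mathfrak m_h$ is continuous on $[0,\infty)$, and*

$$\frac1{r+\gamma}\le\mathfrak m_h(r)\le\min\{h^2,1/r\}. \tag{4}$$

**Lemma 2 (Exact risk).** *If $a=0$, then $b=0$ and $\mathcal R(M)=\infty$. If $a>0$, then*

$$\mathcal R(M)=\frac1a+\kappa^2\mathfrak m_h(\rho),\qquad \kappa=\frac ba,\quad \rho=c-\frac{b^2}a. \tag{5}$$

Both statements are known. The lower bound in (4) is the van Trees inequality, and (5) is part of [MA, Theorem 1]. Appendix B proves each directly.

## 3 OPTIMAL ALLOCATION OF THE BUDGET

### 3.1 A uniform comparison

One unit of expenditure on the trusted type $0$, or on an auxiliary type $j=1,\dots,m$, buys information

$$A_0=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad A_j=\begin{bmatrix}p_j&q_j\\q_j&r_j\end{bmatrix}\succeq0,\quad r_j>0. \tag{6}$$

A design for budget $B>0$ is a vector $y\in\mathbb R_+^m$ of auxiliary expenditures with total $S=\mathbf 1^\top y\le B$. The trusted type receives $B-S$. Write $P(y)=p^\top y$, $Q(y)=q^\top y$, $R(y)=r^\top y$ and $E(y)=P(y)-S$. The information, reciprocal risk and optimal risk are

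$$M_B(y)=\begin{bmatrix}B+E(y)&Q(y)\\Q(y)&R(y)\end{bmatrix},\qquad J_B(y)=\frac1{\mathcal R(M_B(y))},\qquad V_B=\min_y\mathcal R(M_B(y)), \tag{7}$$

with $1/\infty=0$. An *optimal design* attains $V_B$, or equivalently maximizes $J_B$.

Factor $y=S\lambda$ with $\lambda$ in the probability simplex $\Delta_m$, taking any $\lambda$ when $S=0$. Define

$$s(\lambda)=P(\lambda)-\frac{Q(\lambda)^2}{R(\lambda)},\qquad \ell(\lambda)=\frac{Q(\lambda)}{R(\lambda)},$$

$$\Gamma_0=\max_{1\le j\le m}p_j,\qquad \Gamma_\infty=\max_{\lambda\in\Delta_m}s(\lambda),\qquad K=\gamma\max_{1\le j\le m}\frac{q_j^2}{r_j^2}. \tag{8}$$

**Proposition 3 (Uniform comparison).** *For all $B>0$, $0\le S\le B$ and $\lambda\in\Delta_m$,*

$$0\le J_B(S\lambda)-\{B-S+S\,s(\lambda)\}\le\gamma\,\ell(\lambda)^2\le K. \tag{9}$$

The expression in braces is the information about $\theta$ when $\delta$ is unrestricted. Thus the bias bound is never worth more than $K$ units of trusted data.

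### 3.2 The three regimes

**Theorem 4 (Acquisition regimes).** *Assume (6). For each $B>0$, let $y_B=S_B\lambda_B$ be any optimal design.*

1. ***Trusted data only.*** *The design $y=0$ is optimal at all budgets exactly when $\Gamma_0\le1$, and then $V_B=1/B$.*

2. ***Bounded spending.*** *Suppose $\Gamma_\infty<1<\Gamma_0$. Then $S_B\le K/(1-\Gamma_\infty)$ for every $B$. The function*
$$\mathcal C(y)=E(y)-Q(y)^2\,\mathfrak m_h(R(y))$$
*has a positive maximum $C_*$ on $\mathbb R_+^m$. Its maximizers form a nonempty compact set that contains all accumulation points of $y_B$ as $B\to\infty$, and*
$$V_B=B^{-1}-C_*B^{-2}+o(B^{-2}). \tag{10}$$
*Some maximizer of $\mathcal C$ is a limit of optimal designs and has at most two nonzero coordinates.*

3. ***Auxiliary dominance.*** *Suppose $\Gamma_\infty>1$. Then $B-S_B\le K/(\Gamma_\infty-1)$ for every $B$. As $B\to\infty$,*
$$S_B/B\to1,\qquad BV_B\to1/\Gamma_\infty,\qquad \operatorname{dist}(\lambda_B,\arg\max s)\to0.$$

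The spending bounds come straight from (9). With $\Gamma=\max\{1,\Gamma_\infty\}$, the largest value of the expression in braces is $\Gamma B$, and an optimal design must come within $K$ of it. That is,

$$(B-S_B)(\Gamma-1)+S_B\{\Gamma-s(\lambda_B)\}\le K. \tag{11}$$

Both summands are nonnegative. The first bounds trusted spending when $\Gamma_\infty>1$, and the second bounds auxiliary spending when $\Gamma_\infty<1$. Appendix C gives the full proof.

### 3.3 Sparse designs

**Proposition 5 (Existence and support).** *At every budget, some optimal design uses at most three of the types $0,\dots,m$. If there is an optimal design with $S=B$, then there is one with $S=B$ and at most three auxiliary types.*

The three comes from fixing the budget, $Q$ and $R$, and maximizing the remaining entry of the information matrix. This is a linear program with three equations.

## 4 THE CRITICAL BOUNDARY AND ITS WINDOW

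Theorem 4 does not depend on this section, which applies the same method to the finer results of [MA].

### 4.1 A common coupling

Fix a maximizer $\lambda_*$ of $s$, and put $\ell_*=\ell(\lambda_*)$ and $L=\gamma\ell_*^2$.

**Lemma 6 (Supporting inequality).** *For every $\lambda\in\Delta_m$,*

$$P(\lambda)-2\ell_*Q(\lambda)+\ell_*^2R(\lambda)=s(\lambda)+R(\lambda)\{\ell(\lambda)-\ell_*\}^2\le\Gamma_\infty. \tag{12}$$

*All maximizers of $s$ have $\ell=\ell_*$, and $\ell_*\ne0$ if $\Gamma_0>\Gamma_\infty$. Every design satisfies*

$$J_B(S\lambda)\le B+S(\Gamma_\infty-1)+L. \tag{13}$$

### 4.2 A single second-order expansion

Now let the types at budget $B$ be matrices $A_{j,B}$ that satisfy (6) and converge to $A_j$. Write $s_B$, $\ell_B$, $\Gamma_{\infty,B}$ and $V_B^\triangle$ for the corresponding quantities, and set $\tau_B=B(\Gamma_{\infty,B}-1)$. The constants $\Gamma_0$, $\Gamma_\infty$, $\ell_*$ and $L$ refer to the limiting types.

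**Theorem 7 (Second-order value).** *If $\Gamma_\infty\ge1$, then any optimal designs $S_B\lambda_B$ satisfy*

$$\frac1{V_B^\triangle}=B+(\tau_B)_++L+o(1),\qquad (\tau_B)_+-\tau_B\frac{S_B}B\to0. \tag{14}$$

*If also $S_B\to\infty$, then $S_B\{\Gamma_{\infty,B}-s_B(\lambda_B)\}\to0$.*

**Corollary 8 (Boundary, window and dominance).**

1. *Take fixed types with $\Gamma_\infty=1$. Each maximizer $\lambda$ of $s$ has $A(\lambda)-A_0=R(\lambda)(\ell_*,1)^\top(\ell_*,1)$, where $A(\lambda)=\sum_j\lambda_jA_j$. At every budget, some optimal design has $S=B$ and at most three types. If $\Gamma_0=1$, then $V_B=1/B$. If $\Gamma_0>1$, then $H_c=h/|\ell_*|$ is finite and*
$$V_B=B^{-1}-(\pi^2/H_c^2)B^{-2}+o(B^{-2}).$$

2. *If $\Gamma_\infty=1<\Gamma_0$ and $\tau_B\to\tau\in\mathbb R$, then*
$$V_B^\triangle=B^{-1}-\{\pi^2/H_c^2+(\tau)_+\}B^{-2}+o(B^{-2}).$$
*For $\tau<0$ we have $S_B/B\to0$. For $\tau>0$ we have $S_B/B\to1$ and $B\{\Gamma_{\infty,B}-s_B(\lambda_B)\}\to0$.*

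3. *For fixed types with $\Gamma_\infty>1$, we have $1/V_B=\Gamma_\infty B+L+o(1)$ and $B-S_B\to0$.*

Parts 1 and 2 are Theorems 5 and 6 of [MA]. Part 3 sharpens its dominance statement. The proofs are in Appendix D.

## 5 EXAMPLES

We apply the bounds to two examples from [MA, Section 5].

**One biased source.** Let $A_1=4\left[\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right]$ and $h=1/4$. Then $\Gamma_0=4$, $\Gamma_\infty=0$ and $K=16\pi^2$. At every budget, an optimal design spends at most $16\pi^2$ on the source, and $V_B\ge1/(B+16\pi^2)$. We do not claim that these constants are sharp.

**Opposite couplings.** Let $A_\pm=\frac13\left[\begin{smallmatrix}5&\pm4\\\pm4&4\end{smallmatrix}\right]$. The equal mixture gives $\Gamma_\infty=5/3$ and $\ell_*=0$. The bounds (9) and (13) then meet. At every budget, $V_B=3/(5B)$ and no optimal design buys trusted data.

## 6 RELATED WORK

**The original proof.** The model, the two rates, the function $\mathcal C$, and the regime and window theorems are due to [MA]. That paper uses van Trees with a cosine prior to compute limits (its Lemmas 12 and 18). It also writes the reciprocal *affine* risk as $a-b^2/(c+h^{-2})$. Our step is to put the exact risk in this form and keep the van Trees bound at finite precision. The small-purchase test, the uniform limit on a bounded set, and the passage from three types to two follow its Lemma 15 and Proposition 27. Table 1 lists what changes.

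| Step | In [MA] | Here |
|---|---|---|
| Lower bound in (5) | Minimax theorem, mutual information, channel capacity, Pinsker | Conditioning and Jensen |
| Continuity of $\mathfrak m_h$ | Minimax theorem, derivative of the Bayes risk | Total variation bound |
| Spending bounds and leading risk | Lemmas 17, 18, 25 and Proposition 19, by cases along subsequences | Inequality (9) |
| Decay of $\mathcal C$ | Separate asymptotic argument (Lemma 26) | Limit of (9) |
| Three types | Maximal trace, separation, exposed face, Carathéodory | Vertex of a linear program |

Table 1: The two proofs of the regime theorem.

**Estimation with bounded bias.** Combining normal means with a bounded difference is studied by van Eeden & Zidek (2004). For a nonsingular bivariate model, Armstrong et al. (2025) obtain the analogue of (5) from invariance and the Hunt–Stein theorem. We use the classical diffuse normal prior, placed on $\theta+\kappa\delta$ rather than on $\theta$.

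**Information inequalities.** The lower bound in Lemma 1 is the argument of Van Trees (1968); see also Gill & Levit (1995). Adding prior information to the information matrix is familiar from the matrix form of that inequality (Gassiat & Stoltz, 2024). The cosine prior and the sharpness of $\pi^2/h^2$ are in Levit (1980) and Bickel (1981).

**Optimal design.** Support bounds from convex geometry go back to Elfving (1952). Inequality (12) is the standard optimality condition for $c$-optimal designs (Pukelsheim, 2006), treated for vector observations by Dette & Holland-Letz (2009) and Sagnol (2011).

## 7 CONCLUSION

A finite bias bound raises the reciprocal minimax risk by at most a constant, whatever the design. This fact confines optimal spending at every budget, and the second-order term in the bounded regime then follows from a uniform limit on a compact set. Identifying the constant near the best mixtures gives the critical window as well. We have not revisited the vector and integer extensions of [MA].

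## A GUIDE TO THE APPENDIX

Appendices B and C contain the entire proof of Theorem 4. Appendix D proves the additional results of Section 4.

## B PROOFS FOR A FIXED DESIGN

### B.1 The bounded normal mean

*Proof of Lemma 1.* The rules $0$ and $X/\sqrt r$ give the upper bounds.

Clipping a rule to $[-h,h]$ cannot increase its loss, so we may assume that losses lie in $[0,4h^2]$. The laws of $X$ at precisions $r$ and $r'$ are within $h|\sqrt r-\sqrt{r'}|$ in total variation. Hence $|\mathfrak m_h(r)-\mathfrak m_h(r')|\le4h^3|\sqrt r-\sqrt{r'}|$, which proves continuity.

For the lower bound, give $\delta$ the density $h^{-1}\cos^2(\pi\delta/(2h))$ on $[-h,h]$, and let $f$ be the joint density of $(\delta,X)$. Its score

$$W=\partial_\delta\log f=-\frac\pi h\tan\frac{\pi\delta}{2h}+\sqrt r\,(X-\sqrt r\,\delta)$$

is a sum of independent centered terms with variances $\gamma$ and $r$. Since $f$ vanishes at $\delta=\pm h$, integration by parts in $\delta$ gives $\mathbb E[\{d(X)-\delta\}W]=1$. By Cauchy–Schwarz, the average risk of $d$ is at least $1/(r+\gamma)$, and so is its maximum risk. □

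### B.2 The exact risk

*Proof of Lemma 2.* If $a=0$, then $M\succeq0$ forces $b=0$. The law of the data is then free of $\theta\in\mathbb R$, so the risk is infinite.

Let $a>0$ and $\mu=\theta+\kappa\delta$. The independent pair

$$T\sim N(\mu,1/a),\qquad X\sim N(\sqrt\rho\,\delta,1)$$

has information $M$, so we may take it as the data. The estimator $T-\kappa d(X)$ has risk $1/a+\kappa^2\mathbb E_\delta\{d(X)-\delta\}^2$. This proves "$\le$" in (5).

Conversely, let $\hat\theta(T,X)$ have maximum risk $v<\infty$. Fix $\delta$, draw $\mu\sim N(0,1/\varepsilon)$, and set $\theta=\mu-\kappa\delta$. With $\hat\mu=aT/(a+\varepsilon)$, the error $\mu-\hat\mu$ is $N(0,1/(a+\varepsilon))$ and independent of $(T,X)$. Therefore

$$v\ge\frac1{a+\varepsilon}+\mathbb E_\delta(\hat\mu-\hat\theta-\kappa\delta)^2\ge\frac1{a+\varepsilon}+\mathbb E_\delta\{d(X)-\kappa\delta\}^2,$$

where $d(X)=\mathbb E[\hat\mu-\hat\theta\mid X]$ and the second step is Jensen's inequality. The function $d$ does not depend on $\delta$, because $T\sim N(0,1/\varepsilon+1/a)$ independently of $X$ for every $\delta$. Taking the supremum over $\delta$ gives $v\ge1/(a+\varepsilon)+\kappa^2\mathfrak m_h(\rho)$. Let $\varepsilon\downarrow0$. □

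## C PROOFS FOR THE ALLOCATION REGIMES

### C.1 The uniform comparison

*Proof of Proposition 3.* The last inequality in (9) holds because $\ell(\lambda)$ is a weighted average of the ratios $q_j/r_j$. Since $J_B(0)=B$, we may assume $S>0$. The entries of $M_B(S\lambda)$ then satisfy

$$c>0,\qquad b/c=\ell(\lambda),\qquad a-b^2/c=B-S+S\,s(\lambda).$$

If $a=0$, both $J_B$ and $a-b^2/c$ vanish. Otherwise, (4) lets us write $\mathfrak m_h(\rho)=1/(\rho+g)$ with $0\le g\le\gamma$. The risk (5) becomes $(c+g)/\{a(c+g)-b^2\}$, so

$$J_B=a-\frac{b^2}{c+g}=\Big(a-\frac{b^2}c\Big)+\ell(\lambda)^2\,\frac{cg}{c+g}. \tag{15}$$

The last fraction lies in $[0,\gamma]$. □

### C.2 Existence and support

*Proof of Proposition 5.* By Lemmas 1 and 2, $J_B$ is continuous where $a>0$. It is also continuous where $a=0$, since $0\le J_B\le a$. The set of designs is compact, so an optimal design $y^\circ$ exists.

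Maximize the linear function $E(y)$ over the nonempty polytope

$$\{(y_0,y)\ge0:\ y_0+\mathbf 1^\top y=B,\ \ Q(y)=Q(y^\circ),\ \ R(y)=R(y^\circ)\}.$$

The maximum is attained at a vertex. There are three equations, so a vertex has at most three nonzero coordinates. Its information is $M_B(y^\circ)+\{E(y)-E(y^\circ)\}A_0\succeq M_B(y^\circ)$, so it is optimal by (2). If $\mathbf 1^\top y^\circ=B$, the same argument applies with the variable $y_0$ removed. □

### C.3 The three regimes

*Proof of Theorem 4.* Lemma 2 gives, when $a=B+E(y)>0$,

$$J_B(y)-B=E(y)-\frac{u}{1+u/a},\qquad u=Q(y)^2\,\mathfrak m_h\Big(R(y)-\frac{Q(y)^2}a\Big). \tag{16}$$

**Step 1: trusted data only.** If $\Gamma_0\le1$, then $J_B(y)\le B+E(y)\le B=J_B(0)$ for every design. If some $p_j>1$, let $y$ spend $t$ on type $j$ alone. By (16) and $\mathfrak m_h\le h^2$, both $J_B(y)-B$ and $\mathcal C(y)$ are at least

$$(p_j-1)t-h^2q_j^2t^2,$$

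which is positive for small $t>0$. This proves part 1, and shows that $\mathcal C$ takes a positive value when $\Gamma_0>1$.

**Step 2: the spending inequality.** Let $\Gamma=\max\{1,\Gamma_\infty\}$. Apply the lower bound in (9) to $S=0$, and to $S=B$ with a maximizer of $s$. Apply the upper bound to $y_B$. This gives

$$\Gamma B\le\frac1{V_B}\le B-S_B+S_B\,s(\lambda_B)+K\le\Gamma B+K.$$

Hence $BV_B\to1/\Gamma$, and (11) holds.

**Step 3: dominance.** If $\Gamma_\infty>1$, then (11) gives $B-S_B\le K/(\Gamma_\infty-1)$, so $S_B/B\to1$. It also gives $\Gamma_\infty-s(\lambda_B)\le K/S_B\to0$. Since $s$ is continuous on the compact simplex, $\lambda_B$ approaches $\arg\max s$. This proves part 3.

**Step 4: bounded spending.** Suppose $\Gamma_\infty<1<\Gamma_0$, and put

$$\bar S=\frac K{1-\Gamma_\infty},\qquad Y=\{y\ge0:\mathbf 1^\top y\le\bar S\}.$$

By (11), every optimal design lies in the compact set $Y$. By (16) and the continuity of $\mathfrak m_h$, we have $J_B-B\to\mathcal C$ uniformly on bounded sets as $B\to\infty$. Passing to this limit in (9) gives

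$$\mathcal C(y)\le K-(1-\Gamma_\infty)\,\mathbf 1^\top y,$$

which is negative outside $Y$. With Step 1, the continuous function $\mathcal C$ therefore has a positive maximum $C_*$, attained on a compact subset of $Y$.

For $B\ge\bar S$, all of $Y$ is feasible. Uniform convergence on $Y$ now yields

$$\frac1{V_B}-B=\max_Y\,(J_B-B)\to C_*,\qquad \mathcal C(y_B)\to C_*.$$

Inverting the first limit gives (10). The second shows that every accumulation point of $y_B$ maximizes $\mathcal C$.

Finally, take the three-type optimal designs of Proposition 5. For $B>\bar S$ they use the trusted type, and hence at most two auxiliary types. They have an accumulation point in $Y$, which maximizes $\mathcal C$ and has at most two nonzero coordinates. This proves part 2. □

## D PROOFS FOR THE BOUNDARY AND WINDOW

### D.1 The supporting inequality

*Proof of Lemma 6.* The equality in (12) is completion of the square. The derivative of $s$ at $\lambda_*$ in the direction $\lambda-\lambda_*$ equals the left side of (12) minus $\Gamma_\infty$. It is nonpositive because $\lambda_*$ is a maximizer, which proves (12).

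If $s(\lambda)=\Gamma_\infty$, then (12) forces $\ell(\lambda)=\ell_*$. If $\ell_*=0$, then (12) at the vertices of $\Delta_m$ gives $\Gamma_0\le\Gamma_\infty$.

The bound (13) is immediate if $S=0$ or $a=0$. Otherwise, insert $b^2/(c+g)\ge2\ell_*b-\ell_*^2(c+g)$ into (15) and use (12):

$$J_B\le a-2\ell_*b+\ell_*^2c+\gamma\ell_*^2\le B-S+S\Gamma_\infty+L.\qquad\square$$

### D.2 The limiting value of the bias bound

The next lemma is the expansion of Levit (1980) and Bickel (1981). We include the standard argument for completeness.

**Lemma 9.** *As $r\to\infty$, $1/\mathfrak m_h(r)-r\to\gamma$.*

*Proof.* Fix $0<\omega<\pi/(2h)$, and take a smooth compactly supported $\psi$ equal to $-2\omega\tan(\omega x)$ on $[-h,h]$. The function $2\psi'+\psi^2$ is Lipschitz and equals $-4\omega^2$ on that interval. Let $D=X/\sqrt r$. By Gaussian integration by parts (Stein's identity), the rule $D+\psi(D)/r$ has risk

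$$\frac1r+\frac{\mathbb E_\delta(2\psi'+\psi^2)(D)}{r^2}=\frac1r-\frac{4\omega^2+O(r^{-1/2})}{r^2},$$

uniformly over $|\delta|\le h$. Hence $\liminf\{1/\mathfrak m_h(r)-r\}\ge4\omega^2$. Let $\omega\uparrow\pi/(2h)$. The matching upper bound follows from (4). □

### D.3 The second-order expansion

*Proof of Theorem 7.* We have $s_B\to s$ and $\ell_B\to\ell$ uniformly on $\Delta_m$. By compactness and Lemma 6, any mixtures $\nu_B$ satisfy

$$\Gamma_{\infty,B}-s_B(\nu_B)\to0\quad\Longrightarrow\quad\gamma\,\ell_B(\nu_B)^2\to L. \tag{17}$$

This applies in particular to maximizers $\lambda_B^*$ of $s_B$.

**Step 1: a trial design.** Put $\sigma_B=B$ if $\tau_B\ge0$, and $\sigma_B=\min\{B,(1-\Gamma_{\infty,B})^{-1/2}\}$ otherwise. Since $\Gamma_{\infty,B}\to\Gamma_\infty\ge1$, we have $\sigma_B\to\infty$ and $\sigma_B(\Gamma_{\infty,B}-1)=(\tau_B)_++o(1)$. The information of the design $\sigma_B\lambda_B^*$ therefore satisfies

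$$c\to\infty,\qquad a=O(B),\qquad a-b^2/c=B+(\tau_B)_++o(1).$$

Thus $\rho=(c/a)(a-b^2/c)\to\infty$, and Lemma 9 gives $cg/(c+g)\to\gamma$. By (15) and (17), this design has reciprocal risk $B+(\tau_B)_++L+o(1)$.

**Step 2: the matching bound.** Apply (13) to the types $A_{j,B}$ and an optimal design. With Step 1 and (17), this gives

$$B+(\tau_B)_++L-o(1)\le\frac1{V_B^\triangle}\le B+\tau_B\frac{S_B}B+L+o(1).$$

Since $\tau_BS_B/B\le(\tau_B)_+$, both claims in (14) follow.

**Step 3: the proportions.** Combining (14) with the upper bound in (9) gives

$$0\le S_B\{\Gamma_{\infty,B}-s_B(\lambda_B)\}\le\gamma\,\ell_B(\lambda_B)^2-L+o(1).$$

The right side is bounded. If $S_B\to\infty$, then (17) applies to $\lambda_B$, so the right side tends to zero. □

*Proof of Corollary 8.* When $\Gamma_\infty=1$, a maximizer $\lambda$ has $Q(\lambda)=\ell_*R(\lambda)$ and $P(\lambda)-1=\ell_*^2R(\lambda)$. This is the stated rank-one identity, and it gives $A(\lambda)\succeq A_0$. By (2), moving all trusted spending to $\lambda$ preserves optimality. Proposition 5 then reduces the support to three auxiliary types. The case $\Gamma_0=1$ follows from part 1 of Theorem 4. If $\Gamma_0>1$, Lemma 6 gives $\ell_*\ne0$, so $L=\pi^2/H_c^2$.

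The remaining claims follow from Theorem 7 with $\tau_B=0$, $\tau_B\to\tau$ and $\tau_B=B(\Gamma_\infty-1)$, respectively. In the first two cases, invert (14) using $1/\{B+x+o(1)\}=B^{-1}-xB^{-2}+o(B^{-2})$. □
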